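# The Sample Complexity of Sharp Instrumental-Variable Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many subjects a trial with noncompliance needs in order to choose a treatment nearly as well as it could with unlimited data, when nothing is assumed about effect heterogeneity. Suppose there are $m$ arms, rewards are binary, and at most a fraction $\eta$ of subjects are non-compliers. Accuracy $\epsilon\ge2\eta$ takes $\Theta(m/\epsilon^2)$ subjects, as it does under full compliance. We show that accuracy $\epsilon\le\eta/256$ takes $(m^{\Theta(1)}+\eta\,m^{\Theta(m^2)})/\epsilon^2$ subjects. The lower bound covers adaptive designs and holds on instances where the best treatment and its lead are point identified. The factor $m^{\Theta(m^2)}$ also governs estimation of the sharp (Balke–Pearl) bounds on a treatment effect, so no estimator of these bounds has a worst-case guarantee polynomial in the number of arms. Without defiers, nearly linear sample size suffices at every accuracy.

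# 1 Introduction

A randomized trial controls which treatment a subject is offered, but often not which treatment the subject takes. If effects differ across subjects, even an infinitely large trial then reveals only a set of possible mean rewards. This identified set is the projection of a polytope, and linear programming gives the sharp bounds it implies for each treatment effect [4]. A standard way to act on it is to choose the treatment, or lottery over treatments, with the smallest worst-case regret over the set [15].

A trial with $m$ arms and binary rewards has fewer than $2m^2$ observable parameters, and polynomially many subjects suffice to estimate all of them. One might therefore expect polynomially many subjects to suffice for the sharp bounds and the decision they support. To our knowledge, this has been neither proved nor refuted. The convergence rates we know of treat $m$ as a constant or depend on a condition number of the linear program.

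We answer the question up to a constant factor in the exponent. The sample size is linear in $m$ while the required accuracy is coarser than the noncompliance rate. Once the accuracy is finer by a constant factor, a term of order $m^{\Theta(m^2)}$ appears. For the lower bound, we construct a population whose responses to the arms encode a chain of $\Omega(m)$ nearly singular linear systems, each in $\Omega(m)$ unknowns. We then show that a minimum-distance algorithm has the same order in the exponent.

# 2 The Treatment Choice Problem

We use the sampling model of Kallus [10]. There are $m$ treatments and $m$ arms, both indexed by $[m]=\{1,\dots,m\}$. A unit consists of a response map $\chi:[m]\to[m]$ and rewards $Y(1),\dots,Y(m)\in\{0,1\}$. If arm $z$ is pulled, the unit takes treatment $\chi(z)$ and earns $Y(\chi(z))$. We say that it *shows the cell* $(\chi(z),Y(\chi(z)))$ under $z$.

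An *instance* is any distribution $Q$ over units. Its mean rewards and its *observable law* are

$$\mu_x(Q)=\mathbb E_Q\,Y(x),\qquad P_z(x,y)=Q(\chi(z)=x,\ Y(x)=y).$$

A unit is a *complier* if $\chi(z)=z$ for every $z$. It is a *defier* if some arm leads it to a treatment that it would refuse if offered directly, that is, if $\chi(\chi(z))\ne\chi(z)$ for some $z$. Let $\mathcal Q_\eta$ be the set of instances in which non-compliers have mass at most $\eta$, and let $\mathcal P_\eta$ be the set of their observable laws.

> **The treatment choice problem**
> 1. In each round $t=1,\dots,T$, the algorithm picks an arm $Z_t$, possibly using past observations and randomization.
> 2. A fresh unit is drawn from $Q$, and the algorithm sees the cell $(X_t,Y_t)$ that the unit shows under $Z_t$.
> 3. After round $T$, the algorithm outputs a distribution $\hat\pi$ over treatments, to be administered to the population.

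The *identified set* $\mathcal M(P)$ consists of the vectors $\mu(Q')$ over all instances $Q'$ with observable law $P$. The *sharp bounds* on the effect $\mu_x-\mu_{x'}$ are its minimum and maximum over $\mathcal M(P)$. The worst-case regret of a distribution $\pi$ is

$$\rho(\pi,P)=\max_{\mu\in\mathcal M(P)}\Big(\max_x\mu_x-\pi^\top\mu\Big).$$

Even someone who knows $P$ must accept $\min_\pi\rho(\pi,P)$. We charge an algorithm only for the remainder:

$$\mathrm{Excess}(T)=\mathbb E\,\rho(\hat\pi,P)-\min_\pi\rho(\pi,P).$$

Let $N(m,\eta,\epsilon)$ be the least $T$ for which some algorithm has $\mathrm{Excess}(T)\le\epsilon$ on every instance in $\mathcal Q_\eta$.

## 2.1 Background and Related Literature

Manski [14] gave bounds on treatment effects that allow arbitrary heterogeneity. Balke and Pearl [4] obtained the sharp bounds for two arms by linear programming over response types. The closest work on many arms is that of Song, Guo, Chan and Richardson [22], who characterize the categorical instrumental-variable model by linear inequalities and give confidence intervals with finite-sample coverage. Our results limit how quickly any such intervals can shrink. Learning treatment rules from bounds is studied by Pu and Zhang [19] and, for categorical treatments, by Hruza et al. [9].

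In the bandit literature, Kallus [10] obtains logarithmic regret on compliers when effects are homogeneous and the arm-to-treatment matrix is invertible. Della Penna [6] compares the objectives of finding a good recommendation and a good treatment, and allows abstention under weak identification. We assume no homogeneity, and our hard instances do not have weak instruments. For $\eta<1/2$, their arm-to-treatment matrix has an inverse of $\ell_\infty$ operator norm at most $1/(1-2\eta)$.

Benchmarks defined through the observable law also appear in partial monitoring, beginning with Rustichini [21]. Kwon and Perchet [11] achieve regret $O(T^{2/3})$ against his benchmark, and Lattimore [12] characterizes the exponent for each game. Their constants depend on the game, and such constants can be exponentially large in specially designed games [13]. In our problem the feedback structure is fixed once $m$ is given, so the difficulty must be built into the population.

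Our lower bound uses the ill-conditioned binary matrices of Alon and Vu [1], which extend a construction of Håstad [8]. Multiplying the ill-conditioning across blocks parallels Podolskii's construction of polynomial threshold functions with large weights [18]. Encoding linear systems in the margins of a table is in the spirit of De Loera and Onn [7]. Our upper bound uses the classical circuit argument for the sensitivity of linear systems [20].

# 3 Coarse and Fine Accuracy

The behavior of $N(m,\eta,\epsilon)$ depends on how $\epsilon$ compares with $\eta$. Below, $c$, $C$, $\epsilon_0$ and $m_0$ denote positive universal constants. Proofs follow the conclusion.

## 3.1 Coarse Accuracy

The data from arm $x$ alone confine $\mu_x$ to an interval. Hence

$$\mathcal M(P)\subseteq\mathrm{Box}(P)=\prod_{x=1}^m\big[P_x(x,1),\ 1-P_x(x,0)\big].$$

On $\mathcal Q_\eta$, each side of this box has length at most $\eta$. If errors of that size are acceptable, the problem reduces to an ordinary bandit problem.

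**Theorem 1.** *If $m\ge2$ and $2\eta\le\epsilon\le\epsilon_0$, then $cm/\epsilon^2\le N(m,\eta,\epsilon)\le Cm/\epsilon^2$.*

Without defiers, the box equals the identified set, as follows from Bai et al. [3]. The next statement is a quantitative version that places no restriction on the noncompliance rate.

**Theorem 2.** *There is an algorithm that pulls each arm $n$ times and, on every instance where defiers have mass at most $\delta$, satisfies*

$$\mathrm{Excess}(mn)\le2\delta+\sqrt{8\log(4m)/n}.$$

With defiers, other arms can say more about a treatment than its own arm does.

**Example 1.** Let $m=2$. Half of the units are compliers with rewards $(1,1)$. The rest have $\chi=(2,1)$ and rewards $(0,0)$. The box is $[1/2,1]^2$. Under arm 2, however, half of the units show the cell $(1,0)$, which forces $\mu_1\le1/2$. By symmetry, the identified set is the single point $(1/2,1/2)$.

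## 3.2 Fine Accuracy

With many arms, deductions across arms can be chained, and each link can amplify sampling error. The following theorem is our main construction.

**Theorem 3.** *Let $m\ge m_0$ and $0<\eta\le1/2$. There are treatments $\mathsf c,\mathsf r$, a number $\gamma\in[\eta/64,\eta/16]$, and instances $Q^s\in\mathcal Q_\eta$ for $s\in[-1,1]$ whose observable laws $P^s$ satisfy the following.*

*(a) Every $\mu\in\mathcal M(P^s)$ has $\mu_{\mathsf r}=1-\eta/2$, $\mu_{\mathsf c}=\mu_{\mathsf r}+\gamma s$, and $\mu_x\le\eta$ for all other $x$.*

*(b) For every arm $z$,*

$$\mathrm{KL}(P^s_z\,\|\,P^{-s}_z)\le2^{-17}\,\eta\,s^2\,m^{-m^2/400}.$$

By (a), the observable law determines which treatment is best and by how much. By (b), two laws with opposite answers are almost indistinguishable.

**Theorem 4.** *If $m\ge m_0$, $0<\eta\le1/2$ and $\epsilon\le\eta/256$, then*

$$N(m,\eta,\epsilon)\ge\eta\,m^{m^2/400}/\epsilon^2.$$

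Because the best treatment is identified on these instances, the difficulty does not depend on our use of worst-case regret. It carries over to estimation, inference and cumulative regret.

**Corollary 5.** *Let $m\ge m_0$ and $0<\eta\le1/2$. The following hold for every adaptive design.*

*(a) Let $\epsilon\le\eta/256$. Estimating either sharp bound on $\mu_{\mathsf c}-\mu_{\mathsf r}$ with expected absolute error at most $\epsilon$ throughout $\mathcal Q_\eta$ requires $T\ge\eta\,m^{m^2/400}/\epsilon^2$.*

*(b) Let $T\le m^{m^2/400}$, and take any interval for $\mu_{\mathsf c}-\mu_{\mathsf r}$ with 95% coverage throughout $\mathcal Q_\eta$. On some instance where this effect is point identified, the interval has length at least $\eta/32$ with probability at least $0.89$.*

*(c) Suppose that in each round one either pulls an arm and earns nothing, or administers a treatment and earns its reward without observing it. For $T\le m^{m^2/400}$, every algorithm falls short of Rustichini's benchmark $T\max_\pi\min_{\mu\in\mathcal M(P)}\pi^\top\mu$ by at least $T/300$ in expectation on some instance.*

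# 4 A Matching Algorithm

For two arrays of cell probabilities, define the metric

$$d(P,P')=\sum_{z,x,y}\Big|\sqrt{P_z(x,y)}-\sqrt{P'_z(x,y)}\Big|.$$

The empirical frequencies need not be the observable law of any instance, so we project them before making a decision.

> **Minimum-distance$(n,\eta)$**
> Pull every arm $n$ times and form the empirical frequencies $\hat P$. Choose $\tilde P\in\operatorname{argmin}_{P'\in\mathcal P_\eta}d(\hat P,P')$. Output $\hat\pi\in\operatorname{argmin}_\pi\rho(\pi,\tilde P)$.

**Theorem 6.** *For every $\eta\in[0,1]$ and every instance in $\mathcal Q_\eta$, Minimum-distance$(n,\eta)$ satisfies*

$$\mathrm{Excess}(mn)\le\frac{32m^2\big(1+2\sqrt\eta\,m^{m^2+5/2}\big)}{\sqrt n}.$$

*The same expression bounds the expected error of each sharp bound computed from $\tilde P$.*

Together with the lower bounds, this gives the sample complexity at fine accuracy.

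**Corollary 7.** *If $m\ge m_0$, $0<\eta\le1/2$ and $\epsilon\le\min\{\epsilon_0,\eta/256\}$, then*

$$c\,\frac{m+\eta\,m^{m^2/400}}{\epsilon^2}\ \le\ N(m,\eta,\epsilon)\ \le\ C\,\frac{m^5+\eta\,m^{2m^2+10}}{\epsilon^2}.$$

# 5 Conclusion

An effect can be point identified from a trial with fewer than $2m^2$ observable parameters and still require $m^{\Theta(m^2)}$ subjects to learn. This occurs at any fixed positive rate of noncompliance, and adaptive assignment does not prevent it. Polynomial guarantees for sharp bounds therefore need further assumptions, such as the absence of defiers.

These are worst-case results for large $m$, and they do not say that typical trials are hard. We have not determined the constant in the exponent or the behavior for $\eta/256<\epsilon<2\eta$. We also make no claim that the matching algorithm is computationally efficient.

# Proofs of the Lower Bounds

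We first construct a family of two-way tables and then build a population that encodes them. The construction relies on the following theorem.

**Fact** (Alon and Vu [1]). *The largest absolute value of an entry of $A^{-1}$, over invertible $A\in\{0,1\}^{k\times k}$, is $k^{(1/2+o(1))k}$.*

Set $k=\lfloor(m-33)/14\rfloor$, let $\kappa$ be this largest value, and fix a matrix $A$ attaining it. After permuting rows and columns, the vector $g=A^{-1}e_1$ has $|g_1|=\kappa$. We have $\log\kappa^{2k}=(1/196+o(1))\,m^2\log m$. We may therefore choose $m_0$ so that, for $m\ge m_0$,

$$k\ge2,\qquad\kappa\ge2,\qquad m^2\kappa^{-2k}\le2^{-17}m^{-m^2/400}.\tag{1}$$

**Tables.** The rows are $I=\{0,1,\dots,k\}$ and the columns are $J=\{0\}\cup(\{0,1\}\times[k])$. A *state* is an element of $I\times J$, and a *table* is a signed measure on states. Its *margins* are its row sums and column sums.

Write $\bar a=a\bmod2$. A state $(a,(b,j))$ is *forbidden* if $a\ge1$ and $b\ne\bar a$. All other states are *permitted*. A table is *admissible* if it vanishes on the forbidden states. For a table $q$ and $a\in[k]$, define $w_a\in\mathbb R^k$ by $w_a(j)=q(a,(\bar a,j))$, and put $w_0=0$.

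**Queries.** A *query* is a pair $(\mathcal R,S)$, where $\mathcal R$ is a partition of $I$ and $S\subseteq J$. Its *answers* on $q$ are the numbers $q(B\times S)$ for $B\in\mathcal R$. We use $2k+2$ queries, of two kinds.

- *Guard queries.* For $b\in\{0,1\}$, let $G_b=\{a\in[k]:\bar a\ne b\}$. The query is $(\{G_b,I\setminus G_b\},\ \{b\}\times[k])$.
- *Chain queries.* Let $B_1=\{1\}$, and let $B_a=\{a-1,a\}$ for $2\le a\le k$. For $b\in\{0,1\}$, let $\mathcal R_b$ consist of the sets $B_a$ with $\bar a=b$ and one further block of all remaining rows. This last block contains row 0. For $i\in[k]$, let $S_{b,i}=\{(b,j):A_{ij}=1\}$, with the column $(1-b,1)$ added when $i=1$. The queries are $(\mathcal R_b,S_{b,i})$.

For an admissible table $q$ and $a,i\in[k]$, these definitions give

$$q(B_a\times S_{\bar a,i})=\big(Aw_a+w_{a-1}(1)\,e_1\big)_i.\tag{2}$$

**Lemma 1.** *Let $q$ and $q'$ be probability tables with the same margins and the same answers to all queries. If $q$ is admissible, then $q'=q$.*

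*Proof.* The guard queries give $q'(G_b\times(\{b\}\times[k]))=0$ for both values of $b$. Since $q'$ is nonnegative, it is admissible. As $A$ is invertible, (2) determines $w_1,\dots,w_k$ in turn. The row sums then determine the entries $(a,0)$ for $a\ge1$, and the column sums determine row 0. $\square$

**Lemma 2.** *There are an admissible table $\Delta$ with zero margins and $\|\Delta\|_1=1$, and a set $S^1\subseteq\{\bar k\}\times[k]$, with the following properties.*

*(a) $\theta:=\Delta(\{k\}\times S^1)\ge1/16$.*

*(b) All answers on $\Delta$ vanish, except for two answers to $(\mathcal R_1,S_{1,1})$. These belong to $B_1$ and to the block containing row 0, and each has absolute value at most $\kappa^{-k}$.*

*Proof.* Set $w_a=(-g_1)^{a-1}g$ for $a\in[k]$, and put zero on the forbidden states. Fill column 0 so that rows $1,\dots,k$ sum to zero. Then fill row 0 so that every column sums to zero. The total is now zero, so row 0 also sums to zero. Call this table $\Delta^\circ$.

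We have $Aw_1=e_1$. For $a\ge2$,

$$Aw_a+w_{a-1}(1)e_1=\big((-g_1)^{a-1}+(-g_1)^{a-2}g_1\big)e_1=0.$$

By (2), the only nonzero answer on a block $B_a$ is $\Delta^\circ(B_1\times S_{1,1})=1$. The guard answers on the blocks $G_b$ vanish by admissibility. The answers to any one query sum to zero, because the column sums vanish. So the only other nonzero answer is $-1$, on the remaining block of $(\mathcal R_1,S_{1,1})$.

Next, $\|w_a\|_1=\kappa^{a-1}\|g\|_1$ and $\|g\|_1\ge\kappa\ge2$. Each of the two filling steps at most doubles the $\ell_1$ norm. Hence

$$\kappa^k\le\|w_k\|_1\le\|\Delta^\circ\|_1\le4\sum_{a=1}^k\|w_a\|_1\le8\|w_k\|_1.$$

Choose a sign $\sigma$ so that the positive entries of $\sigma w_k$ sum to at least $\|w_k\|_1/2$. Let $S^1$ be the set of columns of those entries, and take $\Delta=\sigma\Delta^\circ/\|\Delta^\circ\|_1$. $\square$

**The tables $q_s$.** Put $B^1=\{k\}$, $B^0=I\setminus B^1$ and $S^0=J\setminus S^1$. Define the *quadrants* $D_{uv}=B^u\times S^v$ for $u,v\in\{0,1\}$. Since $\Delta$ has zero margins, $\Delta(D_{uv})=(-1)^{u+v}\theta$. In particular, $\theta\le1/4$.

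Let $U$ be the uniform distribution on permitted states. The measure $(|\Delta|+U)/8$ has total mass $1/4$, and every quadrant contains a permitted state. We can therefore add mass on permitted states until each quadrant has mass exactly $1/4$. Call the result $q_0$, and set

$$q_s=q_0+s\Delta/8,\qquad s\in[-1,1].$$

Each $q_s$ is an admissible probability table, its margins do not depend on $s$, and

$$q_s\ge U/8,\qquad q_s(D_{uv})=\tfrac14+(-1)^{u+v}\tfrac{s\theta}{8}\in\big[\tfrac16,\tfrac13\big].\tag{3}$$

**The arms.** We identify a set of rows $B$ with the event $B\times J$, and a set of columns $S$ with $I\times S$. Let $\mathcal E$ consist of:

- every single row, every block of every query, and $B^0$;
- every single column, the complement $J\setminus S$ for every query $(\mathcal R,S)$, and $S^0$ and $S^1$.

There are at most $2k+8$ row events and $4k+5$ column events. We create:

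- two arms, named $E$ and $E^\ast$, for each $E\in\mathcal E$;
- one arm for each query;
- a flag $\mathsf f$, a candidate $\mathsf c$, a reference $\mathsf r$, and two arms $z_{01}$ and $z_{10}$.

We also write $z_{11}=\mathsf c$ and $z_{00}=\mathsf f$. This uses at most $2(6k+13)+(2k+2)+5=14k+33\le m$ arms. Any remaining arms are padding.

**The instance $Q^s$.** With probability $1-\eta$, the unit is a complier with $Y(\mathsf c)=Y(\mathsf r)=1$ and all other rewards zero. With probability $\eta$, it is a non-complier with a hidden state $\omega\sim q_s$ and rewards

$$Y(\mathsf f)=1,\qquad Y(E)=\mathbb I[\omega\in E]\ \text{ for }E\in\mathcal E,\qquad Y(\mathsf c)=\mathbb I[\omega\in D_{00}\cup D_{11}].$$

Its reward $Y(\mathsf r)$ is an independent fair coin, and its other rewards are zero. A non-complier responds as follows.

| Arm pulled | Treatment taken |
|---|---|
| $E$ | $\mathsf f$ if $\omega\in E$, and otherwise $E$ |
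| $E^\ast$, for a row event $E$ | $E$ if $\omega\in E$, and otherwise the single row containing $\omega$ |
| $E^\ast$, for a column event $E$ | $E$ if $\omega\in E$, and otherwise the single column containing $\omega$ |
| query $(\mathcal R,S)$ | the block of $\mathcal R$ containing $\omega$ if $\omega\in S$, and otherwise $J\setminus S$ |
| $z_{uv}$ | $\mathsf c$ on $D_{uv}$; $B^{1-u}$ on $D_{1-u,v}$; $S^{1-v}$ on $D_{u,1-v}$; randomized on $D_{1-u,1-v}$ |
| $\mathsf r$ or padding | the treatment offered |

To specify the randomization, let $p=q_s(D_{uv})=q_s(D_{1-u,1-v})$. Of the mass $p$ in $D_{1-u,1-v}$, send $1/3-p$ to $\mathsf c$, and send $p-1/6$ to each of $B^{1-u}$ and $S^{1-v}$. These amounts are nonnegative by (3), and they sum to $p$.

The other two quadrants each have mass $1/2-p$. So under $z_{uv}$, for every $s$, a non-complier shows each of the cells

$$(\mathsf c,\mathbb I[u=v]),\qquad(B^{1-u},1),\qquad(S^{1-v},1)\tag{4}$$

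with probability exactly $1/3$.

*Proof of Thm. 3(a).* Put $\gamma=\eta\theta/4$, which lies in $[\eta/64,\eta/16]$. Let $Q'$ be any instance with observable law $P^s$. All statements about units below hold $Q'$-almost surely. In particular, a unit shows only cells that have positive probability under $P^s$. Let $H=\{Y(\mathsf f)=1\}$.

*Step 1: the mass of $H$.* Under an arm $E\in\mathcal E$, the only cells are $(E,0)$ and $(\mathsf f,1)$, and the first has probability $1-\eta q_s(E)$. Therefore

$$\{Y(E)=1\}\subseteq H,\qquad Q'(Y(E)=1)\le\eta\,q_s(E).\tag{5}$$

Under arm $\mathsf c$, the only cells are $(\mathsf c,1)$, $(B^0,1)$ and $(S^0,1)$. A unit with $Y(\mathsf c)=0$ must show one of the last two, so (5) gives

$$\{Y(\mathsf c)=0\}\subseteq H.\tag{6}$$

Under arm $\mathsf f$, the cell $(\mathsf f,0)$ has probability $1-\eta$. Hence $Q'(H)\le\eta$.

Call a cell *marked* if it is $(\mathsf c,0)$, or $(E,1)$ for some $E\in\mathcal E$. By (5) and (6), only units in $H$ can show a marked cell. Under each arm $E^\ast$, each query arm, and each of $z_{01}$ and $z_{10}$, the marked cells have total probability $\eta$. It follows that $Q'(H)=\eta$, and that every unit in $H$ shows a marked cell under each of these arms.

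*Step 2: units in $H$ have a state.* Fix a row event $E$. Together with the single rows outside it, $E$ forms a partition of $I$. By Step 1 applied to $E^\ast$, every unit in $H$ has reward 1 on at least one member of this partition. By (5), the probabilities of these reward events sum to at most $\eta=Q'(H)$. So every unit in $H$ has reward 1 on exactly one member, and the inequality in (5) is an equality for each member.

Taking $E$ to be a single row shows that each unit in $H$ has reward 1 on exactly one single row. Call it the unit's row. For a general row event, $Y(E)=1$ then holds exactly when the unit's row belongs to $E$. The same argument applies to columns.

Each unit in $H$ thus has a state $\omega'$ with $Y(E)=\mathbb I[\omega'\in E]$ for all $E\in\mathcal E$. The law $q'$ of $\omega'$ given $H$ has the same margins as $q_s$.

*Step 3: the state has law $q_s$.* Fix a query $(\mathcal R,S)$ and a block $B\in\mathcal R$. A unit in $H$ with $\omega'\in B\times S$ shows a marked cell under the query arm. Among that arm's marked cells, only $(B,1)$ is consistent with its rewards. This cell has probability $\eta q_s(B\times S)$, so

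$$q'(B\times S)\le q_s(B\times S).$$

The two sides have equal sums over $B\in\mathcal R$, because the margins agree. Every one of these inequalities is therefore an equality. Lemma 1 gives $q'=q_s$.

*Step 4: the state determines $Y(\mathsf c)$.* Under $z_{uv}$, a unit in $H$ with $\omega'\in D_{uv}$ cannot show either of the last two cells in (4).

- If $u\ne v$, it shows a marked cell, which must be $(\mathsf c,0)$.
- If $u=v=1$, the only remaining cell is $(\mathsf c,1)$.
- If $u=v=0$, the remaining cells are $(\mathsf c,1)$ and $(\mathsf f,0)$, and the second is impossible on $H$.

So $Y(\mathsf c)=\mathbb I[\omega'\in D_{00}\cup D_{11}]$ on $H$. Outside $H$, (6) gives $Y(\mathsf c)=1$. By (3),

$$\mu_{\mathsf c}(Q')=1-\eta+\eta\Big(\frac12+\frac{s\theta}4\Big)=1-\frac\eta2+\gamma s.$$

Every unit takes $\mathsf r$ when offered it, so $\mu_{\mathsf r}(Q')=1-\eta/2$. For any other $x$, we have $P^s_x(x,0)\ge1-\eta$, and hence $\mu_x(Q')\le\eta$. $\square$

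*Proof of Thm. 3(b).* Under the arms $E$ and $E^\ast$, the cell probabilities depend only on the margins of $q_s$. Under the arms $z_{uv}$, they are constant in $s$ by (4). They are also constant under $\mathsf r$ and the padding arms. Under a query arm, they depend only on the margins and the answers to that query.

By Lemma 2, $P^s$ and $P^{-s}$ therefore differ in just two cells, both under the arm $(\mathcal R_1,S_{1,1})$. In each, the difference is at most $\eta|s|\kappa^{-k}/4$.

Each of these cells has probability $\eta q_{\pm s}(B\times S_{1,1})$, where $B$ is $B_1$ or contains row 0. In both cases $B\times S_{1,1}$ contains a permitted state, because the first row of $A$ is nonzero. There are at most $m^2$ states, so (3) shows that both cells have probability at least $\eta/(8m^2)$. Bounding the KL divergence by the $\chi^2$ divergence,

$$\mathrm{KL}(P^s_z\|P^{-s}_z)\le2\cdot\frac{(\eta s\kappa^{-k}/4)^2}{\eta/(8m^2)}=\eta s^2m^2\kappa^{-2k}.$$

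Now apply (1). $\square$

*Proof of Thm. 4.* Let $\mathbb P^s$ be the joint law of the algorithm's observations and output under $Q^s$. The chain rule for KL divergence, Thm. 3(b) and Pinsker's inequality give

$$2\,\mathrm{TV}(\mathbb P^s,\mathbb P^{-s})^2\le T\cdot2^{-17}\eta s^2m^{-m^2/400}.\tag{7}$$

Take $s=4\epsilon/\gamma\le256\epsilon/\eta\le1$. By Thm. 3(a), $\mathsf c$ is best throughout $\mathcal M(P^s)$ and $\mathsf r$ is best throughout $\mathcal M(P^{-s})$. Thus $\min_\pi\rho(\pi,P^{\pm s})=0$.

In both instances, every other treatment trails the best by at least $\min\{\gamma s,1/4\}=4\epsilon$. Excess regret at most $\epsilon$ on both therefore forces $\mathbb E^s\hat\pi_{\mathsf c}\ge3/4$ and $\mathbb E^{-s}\hat\pi_{\mathsf c}\le1/4$. The total variation in (7) is then at least $1/2$. Substituting $s^2\le2^{16}\epsilon^2/\eta^2$ gives the result. $\square$

*Proof of Cor. 5.* (a) With $s=4\epsilon/\gamma$, both sharp bounds equal $\pm4\epsilon$ under $Q^{\pm s}$. By Markov's inequality, the estimate has the correct sign with probability at least $3/4$ in each instance. The total variation is again at least $1/2$, and (7) applies as before.

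(b) With $s=1$ and $T\le m^{m^2/400}$, (7) bounds the total variation by $0.01$. Under $Q^1$, the interval contains $\gamma$ with probability at least $0.95$ and contains $-\gamma$ with probability at least $0.94$. With probability at least $0.89$ it contains both, and then its length is at least $2\gamma\ge\eta/32$.

(c) Take $\eta=1/2$, so that $\gamma\ge1/128$. On $Q^{\pm1}$, the benchmark is $T\max\{\mu_{\mathsf c},\mu_{\mathsf r}\}$. Let $F$ be the fraction of rounds in which $\mathsf c$ is administered. The expected shortfalls are at least $\gamma T(1-\mathbb E^1F)$ and $\gamma T\,\mathbb E^{-1}F$, respectively. By (7) they sum to at least $0.99\gamma T$, so one of them exceeds $T/300$. $\square$

# Proofs of the Upper Bounds

Throughout, we use that $\mu\mapsto\max_x\mu_x-\pi^\top\mu$ is 2-Lipschitz in the supremum norm for every $\pi$.

*Proof of Thm. 1.* The quantity $\mathbb I[X_t=Z_t]Y_t$ has mean $\ell_z=P_z(z,1)$ under arm $z$. Run MOSS on these rewards. Its expected regret on stochastic rewards in $[0,1]$ is at most $49\sqrt{mT}$ [2]. Let $\hat\pi$ be its empirical distribution of pulls. Every $\mu\in\mathcal M(P)$ satisfies $\ell_x\le\mu_x\le\ell_x+\eta$ for all $x$. Therefore $\mathrm{Excess}(T)\le\eta+49\sqrt{m/T}$, which gives the upper bound.

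For the lower bound, restrict to populations of compliers, where $\mathcal M(P)$ is a single point. If the excess regret is at most $\epsilon$, a treatment drawn from $\hat\pi$ is within $300\epsilon$ of the best with probability at least $299/300$. For small $\epsilon$, such a guarantee on all Bernoulli bandits requires $\Omega(m/\epsilon^2)$ pulls [16]. $\square$

*Proof of Thm. 2.* A non-defier with $\chi(x)\ne x$ takes $x$ under no arm. Its reward $Y(x)$ can thus be reset freely without changing $P$. By doing so, we can move $\mu_x$ over a subinterval of the $x$-th side of $\mathrm{Box}(P)$ that omits length at most $\delta$. The resets for different treatments do not interfere. Hence every point of the box is within $\delta$ of $\mathcal M(P)$ in supremum norm.

Define $\rho_{\rm box}$ like $\rho$, with the box in place of $\mathcal M(P)$. Then $\rho\le\rho_{\rm box}\le\rho+2\delta$. Output the minimizer of $\rho_{\rm box}(\cdot,\hat P)$. If $e$ is the largest error among the $2m$ estimated endpoints, the excess regret is at most $2\delta+4\,\mathbb Ee$. Hoeffding's lemma and the sub-Gaussian maximal inequality [17] give $\mathbb Ee\le\sqrt{\log(4m)/(2n)}$. $\square$

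Let $\Lambda=2m^{m^2+2}$.

**Lemma 3.** *Let $Q$ have observable law $P$, and let $P'$ be the observable law of some instance. Then there is an instance $Q'$ with observable law $P'$ and $\|Q-Q'\|_1\le\Lambda\|P-P'\|_1$.*

*Proof.* Write $P=MQ$. The binary matrix $M$ has $r=2m^2$ rows, and each of its columns contains $m$ ones. By Hadamard's inequality, every minor of $[M,-\mathrm{Id}]$ has absolute value at most $m^{r/2}=m^{m^2}$.

Take any instance $Q''$ with $MQ''=P'$. The vector $(Q''-Q,\ P'-P)$ lies in the kernel of $[M,-\mathrm{Id}]$. Every vector in a subspace is a sum of nonzero vectors of minimal support in that subspace, each agreeing with it in sign wherever nonzero [20]. Let $(\alpha_i,\beta_i)$ be the terms of such a decomposition.

Each term has at most $r+1$ nonzero entries. By Cramer's rule, it is a multiple of an integer vector with entries bounded by $m^{m^2}$. Consequently, whenever $\beta_i\ne0$,

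$$\|\alpha_i\|_1\le r\,m^{m^2}\|\beta_i\|_1=\Lambda\|\beta_i\|_1.$$

Set $Q'=Q+\sum_{i:\beta_i\ne0}\alpha_i$. By the sign agreement, each coordinate of $Q'$ lies between those of $Q$ and $Q''$, so $Q'\ge0$. Also $MQ'=P'$, which forces total mass one. Finally, the sign agreement gives $\sum_i\|\beta_i\|_1=\|P-P'\|_1$, and the bound follows. $\square$

**Lemma 4.** *Let $P,P'\in\mathcal P_\eta$ and $L=2+2\Lambda\sqrt{m\eta}$. Every $\mu\in\mathcal M(P)$ is within $L\,d(P,P')$ of $\mathcal M(P')$ in supremum norm.*

*Proof.* Let $Q$ have observable law $P$ and means $\mu$. Each arm is disobeyed with probability at most $\eta$, so the non-compliers of $Q$ have mass at most $\tau=m\eta$. We first adjust the compliers' rewards, one arm $z$ at a time. Write $d_z$ for the part of $d(P,P')$ contributed by arm $z$.

Every cell $(x,y)$ with $x\ne z$ has probabilities $p,p'\le\tau$ under $P_z$ and $P'_z$. Its discrepancy therefore satisfies

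$$|p-p'|\le2\sqrt\tau\,\big|\sqrt p-\sqrt{p'}\big|.\tag{8}$$

Suppose first that neither cell $(z,0)$ nor $(z,1)$ is more likely under $P_z$ than under $P'_z$. We make no change. The two discrepancies have the same sign, so their total is at most that of the other cells. The $\ell_1$ discrepancy of arm $z$ is then at most $4\sqrt\tau\,d_z$.

Otherwise, pick $y$ with $p=P_z(z,y)>p'=P'_z(z,y)$. Flip $Y(z)$ from $y$ to $1-y$ on enough compliers to reduce this cell's probability to $\max\{p',\min\{p,\tau\}\}$. This is possible because compliers contribute at least $(p-\tau)_+$ to the cell. The flip affects no other arm and no other mean, and it changes $\mu_z$ by at most $p-p'\le2d_z$.

The cell's remaining discrepancy is $(\min\{p,\tau\}-p')_+$, which is at most the right side of (8). The discrepancy of $(z,1-y)$ is at most the sum of all the others. So the $\ell_1$ discrepancy of arm $z$ is again at most $4\sqrt\tau\,d_z$.

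After all arms are treated, the observable law is within $4\sqrt\tau\,d(P,P')$ of $P'$ in $\ell_1$. Apply Lemma 3 to the adjusted instance. A mean changes by at most half the $\ell_1$ distance between instances, so this moves each mean by at most a further $2\Lambda\sqrt\tau\,d(P,P')$. $\square$

*Proof of Thm. 6.* Applying Lemma 4 in both directions gives $|\rho(\pi,P)-\rho(\pi,\tilde P)|\le2L\,d(P,\tilde P)$ for every $\pi$. The same bound holds for the difference between corresponding sharp bounds. By the choices of $\hat\pi$ and $\tilde P$,

$$\rho(\hat\pi,P)-\min_\pi\rho(\pi,P)\le4L\,d(P,\tilde P)\le8L\,d(P,\hat P).$$

For a cell with probability $p>0$ and empirical frequency $\hat p$,

$$\mathbb E\big(\sqrt{\hat p}-\sqrt p\big)^2\le\mathbb E(\hat p-p)^2/p\le1/n.$$

Cells of probability zero contribute nothing. Summing over the $2m^2$ cells gives $\mathbb E\,d(P,\hat P)\le2m^2/\sqrt n$. The excess regret is therefore at most $16Lm^2/\sqrt n$, which is the stated expression. $\square$

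*Proof of Cor. 7.* The upper bound follows by solving Thm. 6 for $n$ and setting $T=mn$. For the lower bound, average Thm. 4 with the bound $cm/\epsilon^2$ from the proof of Thm. 1. That bound uses only populations of compliers, so it holds for every $\eta$. $\square$
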